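# The Sharp Order of the Critical Value Adjustment in Conditional Likelihood Ratio Tests Under Interactive Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Under general constraints on the parameter space, the Conditional Likelihood Ratio test is known to control size once a fixed $\epsilon>0$ is added to its critical value. I determine how small this adjustment can be, in fixed dimension and at levels $\alpha<1/2$. Suppose the normal approximation to the estimator and the estimate of its variance have errors of order $r_n\to0$. If $\epsilon_n/r_n^2\to\infty$, size is controlled for every compact parameter space. Otherwise, the worst-case asymptotic rejection probability of a test of $K$ restrictions is exactly $P(\chi^2_K>z_{1-\alpha}^2)$, even among convex parameter spaces. At the 5% level this is 10% for $K=1$ and 75% for $K=5$. For means of bounded i.i.d. observations with nonsingular variance, the threshold over compact parameter spaces is $1/n$, and the failure can occur at one fixed distribution. If the parameter space is semialgebraic, no adjustment and no rate condition are needed.

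## 1 Introduction

Constrained extremum estimators are generally not asymptotically normal near the boundary of the parameter space (Andrews, 1999). Ketz (2018) restores normality with a one-step, quasi-unconstrained estimator. Following the conditioning principle of Moreira (2003), he builds from it a Conditional Likelihood Ratio (CLR) test that controls size when the parameter space is a product of intervals. Fry (2026, Proposition 3.2) extends size control to every compact parameter space, so that constraints may interact. The extension adds a fixed $\epsilon>0$ to the critical value, because the reference distribution may have an atom there. The suggested value is $10^{-6}$, and the adjustment changes no decision in Fry's simulations.

This leaves open whether the adjustment is only a device of the proof. Here, I show that it is necessary and find its sharp order. Let $r_n$ be the accuracy of the normal approximation and of the variance estimate. A continuity argument would call for an adjustment that is large relative to $r_n$. In fact, it is enough for it to be large relative to $r_n^2$. Whenever this fails, the worst case over models jumps from $\alpha$ to

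$$\bar\alpha_K:=P(\chi^2_K>z_{1-\alpha}^2),$$

where $K$ is the number of restrictions and $z_{1-\alpha}$ is the standard normal quantile. Restricting attention to convex parameter spaces does not lower this worst case. In particular, under Fry's assumptions, no vanishing sequence can replace the fixed $\epsilon$.

The failure also occurs for an ordinary sample mean. With discrete data and an estimated variance, the fine digits of the conditioning statistic can reveal the estimation error in the parameter of interest. A small ripple in the boundary then points a one-sided test in the direction of that error. Polynomial constraints cannot produce such ripples, and I show that for them the unadjusted test is valid.

Small additive constants are common in proofs of uniform validity. Andrews and Shi (2013) use one for conditional moment inequalities, and Andrews and Mikusheva (2016, Theorem 1) use one for conditional tests. Bugni, Canay and Shi (2017) note that such a constant can replace a continuity assumption at the critical value. Cox and Shi (2023) need none for a different conditional test of linear inequalities. Müller (2011) studies what weak convergence alone implies for tests, and Brazzale and Davison (2008) discuss the fragility of conditioning with discrete data. Moreira and Sharifvaghefi (2026) study distortions that arise when the optimization in a CLR statistic is replaced by a grid search. In my examples, both the statistic and its critical value are computed exactly. I know of no earlier result showing that the adjustment is necessary for this test.

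Section 2 defines the test. Section 3 gives the threshold and the worst case, with an application to sample means. Section 4 treats polynomial constraints, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Model and Test

Let $\theta=(\beta',\delta')'$ lie in a compact set $\Theta\subset\mathbb R^J$. The parameter of interest is $\beta\in\mathbb R^K$, the nuisance parameter is $\delta\in\mathbb R^L$, and $J=K+L$ is fixed. A parameter $\gamma$ in a compact metric space $\Gamma$ determines $\theta$ and the distribution of the data. A *model* consists of $\Theta$, $\Gamma$, an estimator $\tilde\theta$ and a symmetric variance estimator $\hat\Sigma$. Write $\theta_n$ for the true value under $\gamma_n$.

**Assumption 1.** Along every sequence $\gamma_n\to\gamma^*$ in $\Gamma$, $\sqrt n(\tilde\theta-\theta_n)\Rightarrow N(0,\Sigma(\gamma^*))$ and $\hat\Sigma\to_p\Sigma(\gamma^*)$, where $\Sigma(\gamma^*)$ is positive definite.

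Fry's Assumptions 1 and 2 imply this for the quasi-unconstrained estimator. The next assumption adds a rate. Fix a positive sequence $r_n\to0$.

**Assumption 2.** Along every such sequence, there are nonrandom $\Sigma_n\to\Sigma(\gamma^*)$ and, on an extension of the probability space, vectors $\xi_n\sim N(0,\Sigma_n)$ such that

$$\sqrt n(\tilde\theta-\theta_n)=\xi_n+O_p(r_n),\qquad \hat\Sigma=\Sigma_n+O_p(r_n).$$

The usual rate is $r_n=n^{-1/2}$. For i.i.d. vectors $X_i\in\mathbb R^J$ with mean zero and identity variance, Bonis (2020, Theorem 1) bounds the Wasserstein-2 distance between the law of $n^{-1/2}\sum_iX_i$ and $N(0,I)$ by $14J^{1/4}\|\mathbb E[X_1X_1'|X_1|^2]\|_{HS}^{1/2}n^{-1/2}$. Assumption 2 therefore holds at this rate for a sample mean and sample variance satisfying Assumption 1, provided fourth moments are uniformly bounded. It still holds after adding $O_p(1/n)$ to the estimator and $O_p(n^{-1/2})$ to the variance estimator.

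To test $H_0:\beta=\beta_0$, define

$$CLR(\vartheta)=\min_{\theta\in\Theta:\,\beta=\beta_0}n(\vartheta-\theta)'\hat\Sigma^{-1}(\vartheta-\theta)-\min_{\theta\in\Theta}n(\vartheta-\theta)'\hat\Sigma^{-1}(\vartheta-\theta).$$

Given the data, draw $\beta^*\sim N(\beta_0,\hat\Sigma_{\beta\beta}/n)$ and set

$$\theta^*=\begin{pmatrix}\beta^*\\ \tilde\delta+\hat\Sigma_{\delta\beta}\hat\Sigma_{\beta\beta}^{-1}(\beta^*-\tilde\beta)\end{pmatrix}.$$

This holds the conditioning statistic $\tilde\delta-\hat\Sigma_{\delta\beta}\hat\Sigma_{\beta\beta}^{-1}\tilde\beta$ fixed. Let $cv_{1-\alpha}$ be the lower $1-\alpha$ quantile of $CLR(\theta^*)$ given the data, where $0<\alpha<1/2$ throughout. For nonrandom $\epsilon_n\ge0$, the test rejects when $\hat\Sigma$ is positive definite and

$$CLR(\tilde\theta)>cv_{1-\alpha}+\epsilon_n .$$

With constant $\epsilon_n>0$, this is Fry's test. I study

$$AsyRP=\limsup_{n\to\infty}\ \sup_{\gamma\in\Gamma}P_\gamma(\text{the test rejects the true }\beta),$$

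which is $1-AsySz$ in Fry's notation.

## 3 Size Under General Constraints

I begin with two upper bounds that hold for every compact $\Theta$.

**Proposition 3.1 (Sufficient Rate).** *If Assumptions 1 and 2 hold and $\epsilon_n/r_n^2\to\infty$, then $AsyRP\le\alpha$.*

The test compares the statistic at the data with the statistic at a reference draw. Let $F$ be their difference in the exact Gaussian experiment. The proof shows that when $F\le0$, errors of size $r$ raise it by at most a multiple of $r|F|+r|F|^{1/2}+r^2$, outside a set of small probability. The resulting difference is at most a multiple of $r^2$, however small $|F|$ is. Atoms and near-atoms are thus handled together.

**Proposition 3.2 (Largest Possible Distortion).** *For every $\epsilon_n\ge0$, rejection implies*

$$n(\tilde\beta-\beta_0)'\hat\Sigma_{\beta\beta}^{-1}(\tilde\beta-\beta_0)\ge z_{1-\alpha}^2 .$$

*Hence $AsyRP\le\bar\alpha_K$ under Assumption 1.*

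The bound is the rejection probability of a one-sided test whose direction is chosen after seeing $\tilde\beta$. At $\alpha=0.05$ it takes the following values.

| $K$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\bar\alpha_K$ | 0.100 | 0.259 | 0.439 | 0.745 | 0.988 |

The next result shows that neither proposition can be improved.

**Proposition 3.3 (Convex Counterexample).** *Suppose $\liminf_n\epsilon_n/r_n^2<\infty$. For every $K\ge1$ and $\eta>0$, there is a model satisfying Assumptions 1 and 2 in which $L=3$, $\Theta$ is compact and convex with nonempty interior, and*

$$AsyRP\ge\bar\alpha_K-\eta .$$

*The model also satisfies Assumptions 1 and 2 of Fry (2026), with $\tilde\theta$ as the quasi-unconstrained estimator.*

**Corollary 3.1.** *Fix $K$ and $r_n$, and let $\epsilon_n\to0$. Over all $L$ and all models satisfying Assumptions 1 and 2,*

$$\sup AsyRP=\begin{cases}\alpha&\text{if }\epsilon_n/r_n^2\to\infty,\\ \bar\alpha_K&\text{otherwise.}\end{cases}$$

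*The same holds if $\Theta$ is required to be convex.*

The value $\alpha$ is attained by a Gaussian mean at the center of a ball, where the test is asymptotically the Wald test. The rest of the corollary restates the three propositions.

Given any $\epsilon_n\to0$, Proposition 3.3 can be applied with $r_n=\sqrt{\epsilon_n}+1/n$. Thus Fry's Proposition 3.2 becomes false if its fixed $\epsilon$ is replaced by any vanishing sequence.

### 3.1 Sample Mean Application

The example behind Proposition 3.3 uses a deliberately chosen numerical error, of a size that Fry's assumptions permit. I now remove that feature. In the *sample mean model*, observations are i.i.d. from a law on a fixed cube, with mean $\theta\in\Theta$ and variance at least $I/2$. The space $\Gamma$ is the set of these laws with the weak topology. The estimators are the sample mean and the sample variance with divisor $n$.

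Fry's assumptions hold with the least squares criterion, whose quasi-unconstrained estimator is the sample mean. My Assumption 2 holds with $r_n=n^{-1/2}$. By Proposition 3.1, $n\epsilon_n\to\infty$ is sufficient for size control. It is also necessary.

**Proposition 3.4 (Sample Means).** *Suppose $\liminf_n n\epsilon_n<\infty$. For every $K\ge1$ and $\eta>0$, there is a sample mean model with $L=K+2$ and with $\Theta$ compact with nonempty interior, and a finitely supported law $P_0$ in that model, such that*

$$\limsup_{n\to\infty}P_0(\text{the test rejects the true }\beta)\ge\bar\alpha_K-\eta .$$

*If $\liminf_n n^{3/2}\epsilon_n<\infty$, then $\Theta$ can be taken convex. If $\epsilon_n\equiv0$, it can be defined by finitely many convex $C^\infty$ inequalities.*

The law $P_0$ does not drift with $n$. The unadjusted test can therefore fail even pointwise, with smooth convex constraints and bounded data.

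## 4 Size Under Polynomial Constraints

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equalities and inequalities. Drton (2009) uses this structure to obtain limiting distributions of likelihood ratio statistics. Here it removes the need for an adjustment.

**Proposition 4.1 (No Adjustment).** *If $\Theta$ is compact and semialgebraic and Assumption 1 holds, then $AsyRP\le\alpha$ for every $\epsilon_n\ge0$, including $\epsilon_n\equiv0$.*

The result needs no rate, no convexity, no constraint qualification and no continuity at the critical value. It covers polytopes, including the simplex and Fry's monotone treatment effects. It also covers positive semidefiniteness restrictions with polynomial bounds. Since it uses only Assumption 1, it applies to the orthogonalized estimator under the conditions of Fry's Section 4.

The last part of Proposition 3.4 shows that polynomials cannot be replaced by $C^\infty$ functions, even convex ones.

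## 5 Discussion

For polynomial constraints, the adjustment can be dropped. For a guarantee that covers every compact parameter space in a regular model, it must be large relative to $1/n$. These results concern orders of magnitude and do not supply a finite-sample constant.

The parameter spaces in the counterexamples are artificial. They depend on $\eta$ and on the sequence $\epsilon_n$, and the over-rejection is shown along a subsequence of sample sizes. One case remains open. If $\Theta$ is convex *and* the estimator is a sample mean, I show that an adjustment of order $n^{-3/2}$ can fail and that one of larger order than $n^{-1}$ cannot. I do not locate the threshold between these orders. I also do not treat growing dimension or simulation error in the critical value.

## Appendix A. Proofs of the Main Results

**Notational Notes.** I write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm and $\|\cdot\|$ for the operator norm. Constants $C$ may change from line to line. Lemmas A1–A4 are stated and proved at the end.

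By compactness of $\Gamma$, upper bounds on $AsyRP$ need only be proved along convergent sequences $\gamma_n$, with $\beta_0$ equal to the true $\beta_n$. Fix such a sequence. When Assumption 2 is not imposed, put $\Sigma_n=\Sigma(\gamma^*)$. Let $A_n$ be the inverse of the lower triangular Cholesky factor of $\Sigma_n$, and set

$$S=\sqrt nA_n(\Theta-\theta_n),\quad W=\sqrt nA_n(\tilde\theta-\theta_n),\quad V=A_n\hat\Sigma A_n',\quad Y=V^{-1},\quad u=YW.$$

The set $S$ is nonrandom and compact, and it contains $0$. Its points are written $(b,d)\in\mathbb R^K\times\mathbb R^L$.

Define $W^*$ and $u^*$ in the same way from $\theta^*$. Then $W^*_\beta=V_{\beta\beta}^{1/2}\zeta$, where $\zeta\sim N(0,I_K)$ is independent of the data and of $\xi_n$. Let $P^*$ denote probability over $\zeta$ alone. The last $L$ coordinates of $\hat\Sigma^{-1}(\theta^*-\tilde\theta)$ vanish, and $A_n$ is triangular, so

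$$u-u^*=\big(V_{\beta\beta}^{-1}W_\beta-V_{\beta\beta}^{-1/2}\zeta,\ 0\big).\tag{A.1}$$

Let

$$G(u,Y)=\max_{p\in S}\,(2p'u-p'Yp).$$

Then $CLR(\tilde\theta)$ equals $G(u,Y)$ minus the same maximum over $S\cap\{b=0\}$. The latter depends on $u$ only through $u_\delta=u^*_\delta$. Hence

$$\Delta:=CLR(\tilde\theta)-CLR(\theta^*)=G(u,Y)-G(u^*,Y).$$

By the definition of the quantile,

$$P^*(\Delta>\epsilon_n)>1-\alpha\ \Longrightarrow\ \text{rejection}\ \Longrightarrow\ P^*(\Delta>\epsilon_n)\ge1-\alpha.\tag{A.2}$$

Put $g(w)=G(w,I)$. This function is convex. Its maximizers $s$ are the points of $S$ nearest to $w$, they satisfy $|s|\le2|w|$, and $2s$ is a subgradient of $g$ at $w$. For $y=(z_1,z_2,x)\in\mathbb R^{K}\times\mathbb R^K\times\mathbb R^L$, write $w_i=(z_i,x)$ and

$$F(y)=g(w_1)-g(w_2).$$

An *$r$-perturbation* consists of two vectors $e_1,e_2\in\mathbb R^J$ with the same last $L$ coordinates and a symmetric matrix $E$, all of norm at most $r$. It changes $F(y)$ to

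$$\tilde F(y)=G(w_1+e_1,I+E)-G(w_2+e_2,I+E).$$

### Proof of Propositions 3.1 and 4.1

Under Assumption 2, write $(Z,X)=A_n\xi_n\sim N(0,I_J)$. By (A.1),

$$u=(Z,X)+O_p(r_n),\qquad u^*=(\zeta,X)+O_p(r_n),\qquad Y=I+O_p(r_n),$$

and $u_\delta=u_\delta^*$. So $\Delta=\tilde F(Z,\zeta,X)$ for a random perturbation of size $O_p(r_n)$. Since $\epsilon_n/r_n^2\to\infty$ and $\eta$ in Lemma A1 is arbitrary, that lemma gives

$$P\big(F(Z,\zeta,X)\le0,\ \Delta>\epsilon_n\big)\to0.\tag{A.3}$$

Under Assumption 1 alone, Skorokhod's representation supplies $\xi_n$ for which the perturbation has size $o_p(1)$. If $\Theta$ is semialgebraic, Lemma A2 then gives (A.3) for every $\epsilon_n\ge0$.

In either case, let $\pi_n=P^*(F(Z,\zeta,X)>0)$. By (A.2), rejection implies

$$\pi_n\ge1-\alpha-P^*(F\le0,\ \Delta>\epsilon_n).$$

The last term is $o_p(1)$ by (A.3) and Markov's inequality. Given $X$, the variables $g(Z,X)$ and $g(\zeta,X)$ are i.i.d., and $\pi_n$ is the left limit of their distribution function at $g(Z,X)$. Therefore $P(\pi_n\ge1-t)\le t$ for every $t\in(0,1)$. Letting $t\downarrow\alpha$ proves both propositions. ∎

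### Proof of Proposition 3.2

Let $(b,d)$ attain $G(u,Y)$. Using the same point in $G(u^*,Y)$ and applying (A.1) gives

$$\Delta\le2b'V_{\beta\beta}^{-1/2}\big(V_{\beta\beta}^{-1/2}W_\beta-\zeta\big).$$

If $b=0$, the test does not reject. Otherwise $P^*(\Delta>0)\le\Phi(|V_{\beta\beta}^{-1/2}W_\beta|)$, where $\Phi$ is the standard normal distribution function. By (A.2), rejection requires $|V_{\beta\beta}^{-1/2}W_\beta|\ge z_{1-\alpha}>0$. The square of the left side is the Wald statistic, which converges in distribution to $\chi^2_K$. ∎

### Common Elements of the Counterexamples

In both examples $\beta_0=0$ and $\Sigma_n=A_n=I$. Write $z=z_{1-\alpha}$. Choose $a\in(0,1)$ small and $R\ge1$ large so that the set

$$\mathcal E=\{(Z,X):\ |(Z,X)|\le R,\ |Z|\ge z+3a,\ |X_i|\ge a\text{ for all }i\}$$

has $N(0,I_J)$ probability at least $\bar\alpha_K-\eta/2$, and so that for every unit vector $e$,

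$$P^*(e'\zeta\le z+a,\ |\zeta|\le R)>1-\alpha.\tag{A.4}$$

Set $\tau=a/(6R)$ and $m=224R/a$.

I use sample sizes $n_j$ with $\sqrt{n_{j+1}/n_j}\ge200R/a$, and write $r_j$ for $r_{n_j}$. Given smooth functions $f_j$ supported in $a/10<|v|<2R$, their *superposition* and its rescalings are

$$f(v)=\sum_jn_j^{-1/2}f_j(\sqrt{n_j}\,v),\qquad f_{(j)}(v)=\sqrt{n_j}\,f(v/\sqrt{n_j}).$$

The terms have disjoint supports, which accumulate only at $0$, and $f_{(j)}=f_j$ on $a/10<|v|<2R$. On $|v|\le10R$, only the terms $i\ge j$ contribute to $f_{(j)}$. Suppose each $f_i$ and its derivative are bounded by $\ell_i$, with $\ell_i$ nonincreasing. Then $f_{(j)}$ is bounded by $\ell_j$ and is $\ell_j$-Lipschitz on that ball.

Each example has a large constant $H$, and the second has another, $c$. Constants $C$ and the constants in $O(\cdot)$ do not depend on $H$, $c$ or $j$. After $H$ is chosen, I discard finitely many $j$, so that in particular $Hr_j\le1$.

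### Proof of Proposition 3.3

Choose $n_j$ so that $\epsilon_{n_j}\le C_0r_j^2$, $r_j$ is decreasing and $\sum_jr_j^{1/2}\le1/2$. Write $\delta=(v,t)\in\mathbb R^2\times\mathbb R$.

*The parameter space.* Take a finite set $\mathcal N$ of unit vectors in $\mathbb R^K$ with the following property. If $e(Z)$ is the first element of $\mathcal N$ maximizing $e'Z$, then $e(Z)'Z\ge z+2a$ whenever $|Z|\ge z+3a$. Let $Q:\mathbb R\to\mathbb R^K$ be smooth and $2\pi$-periodic, with range containing $\mathcal N$. Let $\chi$ be smooth, supported in $(a/10,2R)$, and equal to $1$ on $[a/9,R]$. Put $M_j=\lceil1/(Hr_j)\rceil$ and

$$f_j(v)=Hr_j^2\,\chi(|v|)\,Q(M_j\arg v).$$

Both $f_j$ and its derivative are bounded by $Cr_j$. Let $f$ be the superposition. With $\varrho(v)=\sqrt{1+|v|^2}-1$, define

$$h(v)=|v|+\sum_jr_j^{1/2}n_j^{-1/2}\varrho(\sqrt{n_j}\,v).$$

The function $h$ is radial, convex and $3/2$-Lipschitz, with $|v|\le h(v)\le3|v|/2$. Its rescalings $h_{(j)}(v)=\sqrt{n_j}\,h(v/\sqrt{n_j})$ have the same properties. Set

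$$\Theta=\{\theta:\ |\theta|\le1,\ \ m|\beta-f(v)|_1+h(v)\le\tau t\}.$$

This set is compact, and $(0,0,1/2)$ is an interior point.

To prove convexity, it suffices to show that $h-m\sigma'f$ is convex for every $\sigma\in\{\pm1\}^K$. On $a/10<|v|<2R$, let $\nu$ be a unit vector orthogonal to $v$. The gradient of $\arg v$ is $\pm\nu/|v|$, and $M_j\le2/(Hr_j)$. Therefore

$$\nabla^2(\sigma'f_j)\preceq(C/H)\,\nu\nu'+Cr_jI,$$

$$\nabla^2\big(|v|+r_j^{1/2}\varrho\big)\succeq\frac{\nu\nu'}{2R}+\frac{r_j^{1/2}}{(1+4R^2)^{3/2}}\,I .$$

For large $H$, and then large $j$, the second matrix dominates $m$ times the first. The remaining terms of $h_{(j)}$ are convex. Hence $h-m\sigma'f$ is locally convex on $\mathbb R^2\setminus\{0\}$, and so it is convex on every segment that avoids $0$. By continuity it is convex on $\mathbb R^2$.

*The estimator.* Observations are i.i.d. $N(\theta,I)$, with $\Gamma=\Theta$ and $\hat\Sigma=I$. Let $\bar\theta=(\bar\beta,\bar v,\bar t)$ be their mean. If $n=n_j$ and $0<\sqrt n|\bar v|\le R$, obtain $\tilde\theta$ by rotating $\bar v$ through the smallest nonnegative angle for which

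$$Q(M_j\arg\tilde v)=e(\bar\beta).$$

In all other cases set $\tilde\theta=\bar\theta$. The angle is at most $2\pi/M_j$, so $\sqrt n|\tilde\theta-\bar\theta|\le2\pi RHr_n$ always. Assumptions 1 and 2 follow.

For Fry's assumptions, take the criterion $|\theta-\bar\theta|^2/2$, the numerical gradient $\theta-\tilde\theta$, and identity Hessian and variance estimates. The constrained estimator is the projection of $\bar\theta$ on $\Theta$, which is $\sqrt n$-consistent. The error in the gradient is $o(n^{-1/2})$, as his Assumption 2.4 requires. One Newton step gives $\tilde\theta$.

*Rejection.* At $n=n_j$, take $\theta_n=(0,0,2R/\sqrt n)$. Suppose $(Z,X):=\sqrt n(\bar\theta-\theta_n)\in\mathcal E$. Then $Y=I$, $u=(Z,x)$ and $u^*=(\zeta,x)$, where $x_t=X_t$ and $x_v$ is the rotation of $X_v$.

For large $j$ and $|\zeta|\le R$, Lemma A4 applies with the function $f_{(j)}$, with $\ell=Cr_j$, and with

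$$k(v,t)=h_{(j)}(v)-\tau(t+2R).$$

Indeed, $k(x)\ge a-3R\tau=a/2$, so $mk(x)\ge112R$.

Write $\hat d=(\hat v,\hat t)$. The first-order condition in the lemma gives $\hat t=x_t+\mu\tau\ge-R$. Then $k(\hat d)=0$ gives $3|\hat v|/2\ge\tau R$, so $|\hat v|\ge a/9$. Because $h_{(j)}$ is radial and increasing in $|v|$, the same condition shows that $x_v-\hat v$ is a nonnegative multiple of $\hat v$. Thus $|\hat v|\le R$ and $\arg\hat v=\arg x_v$. It follows that

$$f_{(j)}(\hat v)=Hr_j^2\,e(Z).$$

On the event in (A.4) with $e=e(Z)$, Lemma A4 now gives

$$\Delta\ge2Hr_j^2\,e(Z)'(Z-\zeta)-Cr_j^2\ge(2aH-C)\,r_j^2 .$$

For large $H$, this exceeds $C_0r_j^2\ge\epsilon_{n_j}$. By (A.2), the test rejects whenever $(Z,X)\in\mathcal E$. ∎

### Proof of Proposition 3.4

Here $r_j=n_j^{-1/2}$. For the three statements of the proposition, take $\lambda_j=1$, $\lambda_j=n_j^{-1/2}$ and $\lambda_j=e^{-n_j}$, respectively. In each case, $n_j$ can be chosen so that $\epsilon_{n_j}\le C_0\lambda_jr_j^2$. Write $\delta=(v,y,t)\in\mathbb R^K\times\mathbb R\times\mathbb R$. The constants will satisfy $c\ge2$ and $H\ge c^2$.

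*The parameter space.* Let $\omega:\mathbb R\to\mathbb R$ be smooth, supported in $a/10<|s|<2R$, and equal to $1/s$ on $a/2\le|s|\le3R/2$. Let $\varphi$ be the superposition of

$$\varphi_j(s)=-\lambda_j\frac{Hr_j^2}{2\pi}\,\omega(s)\sin\frac{2\pi s}{Hr_j}.$$

Both $\varphi_j$ and its derivative are bounded by $C\lambda_jr_j$, and its second derivative is bounded by $C\lambda_j/H$. Define

$$\Theta=\Big\{\theta:\ |\theta|\le1,\ \ m\sum_{i=1}^K|\beta_i-\varphi(v_i)|+|v|^2+|y|\le\tau t\Big\}.$$

This set is compact and has nonempty interior.

If $\lambda_j\le n_j^{-1/2}$, every partial sum of $\varphi$ has second derivative bounded by $C/H$. For large $H$, the functions $s^2\pm m\varphi(s)$ are then convex, and so is $\Theta$. If $\lambda_j=e^{-n_j}$, all differentiated series converge uniformly, so $\varphi\in C^\infty$. Expanding the absolute values then describes $\Theta$ by finitely many convex $C^\infty$ inequalities.

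*The law.* Define a pair $(U,T)$ as follows. With probability $H^{-2}$, let $U=c$ and let $T=\pm H$ with equal probabilities. Otherwise let $T=0$, and let $U$ take two equally likely values chosen so that $\mathbb EU=0$ and $\mathbb EU^2=1$. This is possible because $H^2>1+c^2$. The pair has mean zero and identity variance, and

$$UT=cT.$$

Under $P_0$, the coordinates corresponding to $(\beta_i,v_i)$, $i=1,\dots,K$, are independent copies of $(U,T)$. The last two coordinates are independent random signs. This law lies in the sample mean model on $[-H,H]^J$ and has $\theta=0$.

Let $n=n_j$, drop the index from $r_j$ and $\lambda_j$, and write $W=\sqrt n\,\tilde\theta=(Z,X)$. For $i\le K$,

$$X_i\in Hr\,\mathbb Z,\qquad \hat\Sigma_{v_i\beta_i}=crX_i-r^2X_iZ_i.\tag{A.5}$$

Apart from these entries and their transposes, each off-diagonal entry of $\hat\Sigma$ involves two independent coordinates. After division by $r$, it converges in distribution to $N(0,1)$.

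Consider the event on which $W\in\mathcal E$, $\|\hat\Sigma-I\|\le n^{-1/4}$, and these other entries are at most $C_1r$ in absolute value. For a constant $C_1$ depending only on $K$ and $\eta$, its probability has lower limit at least $\bar\alpha_K-\eta$. I show that the test rejects on this event for large $j$. How large $j$ must be may depend on $c$ and $H$.

*Rejection.* For $|\zeta|\le R$, apply Lemma A4 with $f(d)=(\varphi_{(j)}(v_i))_{i\le K}$, with $\ell=C\lambda r$, and with

$$k(v,y,t)=r|v|^2+|y|-\tau t .$$

The lemma applies because $x=X+o(1)$, so that $k(x)\ge a-\tau R-o(1)\ge a/2$.

Let $\hat s=(0,\hat d)$ and $p=u-Y\hat s$. Then $W-\hat s=\hat\Sigma p$. Since $|\hat d|\le8R$, we have $p=O(1)$ and $p_\beta=Z+o(1)$. The first-order condition gives $p_t=-\mu\tau$ and $p_v=2\mu r\hat v$. Hence $\mu=O(1)$ and $p_v=O(r)$. The row of $W-\hat s=\hat\Sigma p$ corresponding to $v_i$, together with (A.5), now gives

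$$\hat v_i=X_i-r\big(cX_iZ_i+O(1)\big).$$

The sine in $\varphi_j$ has period $Hr$, and $X_i\in Hr\,\mathbb Z$. Also $\hat v_i=X_i+o(1)$, $a\le|X_i|\le R$ and $c^3/H^2\le1$. Expanding the sine therefore yields

$$\varphi_{(j)}(\hat v_i)=\frac{\lambda r^2}{\hat v_i}\,\frac H{2\pi}\sin\frac{2\pi(cX_iZ_i+O(1))}{H}=\lambda r^2\big(cZ_i+O(1)\big).$$

By (A.1), $(u-u^*)_\beta=Z-\zeta+o(1)$. On the event in (A.4) with $e=Z/|Z|$, we have $Z'(Z-\zeta)\ge6a^2$. Lemma A4 and $\lambda\le1$ give

$$\Delta\ge\lambda r^2(12a^2c-C).$$

Choose $c$ so that $12a^2c-C>C_0$. Then choose $H\ge c^2$ large enough for the convexity claim. Now $\Delta>\epsilon_n$ on the event in (A.4), and (A.2) gives rejection. ∎

### Auxiliary Lemmas

**Lemma A1.** *For every $\eta>0$, there are $C$ and $r_0>0$, depending only on $\eta$, $K$ and $L$, with the following property. For every compact $S\ni0$, there is a set of $y$ with standard Gaussian probability at least $1-\eta$ on which*

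$$F(y)\le0\ \Longrightarrow\ \tilde F(y)\le Cr^2$$

*for all $r$-perturbations with $r\le r_0$.*

The first step is a volume argument in the spirit of Jensen's lemma for semiconvex functions (Crandall, Ishii and Lions, 1992, Lemma A.3).

*Proof. Step 1: most points have a stable projection.* Write $\phi(p;w)=2p'w-|p|^2$. Fix $R\ge1$ and $\kappa\in(0,1)$, and let $B_R$ be the closed ball of radius $R$ about $0$. Let $\mathcal U$ be the compact set of points

$$w=(1-\kappa)q+\kappa s,$$

where $q\in B_R$ and $s$ is a point of $S$ nearest to $q$. Since $\phi$ is affine in $w$ and $\phi(s;s)-\phi(p;s)=|p-s|^2$, each such $w$ satisfies

$$\phi(p;w)\le\phi(s;w)-\kappa|p-s|^2\qquad\text{for all }p\in S.\tag{A.6}$$

In particular, $s$ attains $g(w)$.

Nearest points satisfy $(s-\tilde s)'(q-\tilde q)\ge0$, so $|w-\tilde w|\ge(1-\kappa)|q-\tilde q|$. Thus $w\mapsto q$ is a well-defined $(1-\kappa)^{-1}$-Lipschitz map of $\mathcal U$ onto $B_R$, and $\operatorname{vol}\mathcal U\ge(1-\kappa)^J\operatorname{vol}B_R$. Also $\mathcal U\subset B_{(1+\kappa)R}$, because $|s-q|\le|q|$. Consequently,

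$$\operatorname{vol}(B_R\setminus\mathcal U)\le\big((1+\kappa)^J-(1-\kappa)^J\big)\operatorname{vol}B_R .$$

Choose $R$ and then $\kappa$ so that $w_1,w_2\in\mathcal U\cap B_R$ with probability at least $1-\eta/2$. This choice does not depend on $S$. Let $s_i=(b_i,d_i)$ be the corresponding maximizers.

*Step 2: a small difference forces nearby projections.* Given $(z_2,x)$, the set $\mathcal C=\{z:g(z,x)\le g(z_2,x)\}$ is convex. Let $\iota$ be one of the $2K$ signed coordinate vectors. The set $\{z\in\mathcal C:z+\rho\iota\notin\mathcal C\}$ meets each line parallel to $\iota$ in an interval of length at most $\rho$. Its Gaussian probability is therefore at most $\rho$. Take $\rho=\eta/(4K)$ and exclude the event that $z_1$ lies in one of these sets.

On what remains, if $F\le0$, then for every $\iota$,

$$2\rho\,b_1'\iota\le g(z_1+\rho\iota,x)-g(z_1,x)\le|F|.$$

Hence $|b_1|\le C|F|$. Applying (A.6) at $w_2$ with $p=s_1$ gives

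$$\kappa|s_1-s_2|^2\le g(w_2)-\phi(s_1;w_2)=|F|-2b_1'(z_2-z_1)\le C|F|.$$

*Step 3: the perturbation.* Put $D_i(p)=2p'e_i-p'Ep$. Because $e_1-e_2$ has no nuisance component,

$$D_1(s_1)-D_2(s_2)=2b_1'(e_1-e_2)_\beta+2(s_1-s_2)'e_2+(s_2-s_1)'E(s_1+s_2).$$

Since $s_1$ and $s_2$ are bounded,

$$|D_1(s_1)-D_2(s_2)|\le Cr\big(|b_1|+|s_1-s_2|\big).\tag{A.7}$$

Also $D_1(p)-D_1(s_1)\le Cr|p-s_1|+r|p-s_1|^2$. For $r\le\kappa/2$, combining this with (A.6) gives

$$G(w_1+e_1,I+E)\le g(w_1)+D_1(s_1)+Cr^2 .$$

Evaluating at $s_2$ gives $G(w_2+e_2,I+E)\ge g(w_2)+D_2(s_2)$. By Step 2 and (A.7), when $F\le0$,

$$\tilde F\le-|F|+Cr|F|+Cr|F|^{1/2}+Cr^2 .$$

Once $Cr\le1/2$, the right side is at most a constant times $r^2$. ∎

**Lemma A2.** *Let $\Theta$ be compact and semialgebraic. For every $\eta>0$, there is $r_0>0$ with the following property. For every $S=A(\Theta-\theta)$, with $A$ invertible and $\theta\in\Theta$, there is a set of $y$ with standard Gaussian probability at least $1-\eta$ on which*

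$$F(y)\le0\ \Longrightarrow\ \tilde F(y)\le0$$

*for all $r_0$-perturbations.*

*Proof.* Let $\Pi(w)$ be the lexicographically smallest point of $S$ nearest to $w$. The functions $F$, $g$ and $\Pi$ are semialgebraic jointly in their arguments and in $(A,\theta)$. Apply Lemma A3 to $F$, to $g$ and to each coordinate of $\Pi$, and recall that $|\Pi(w)|\le2|w|$. This gives constants $R,N,\rho$, independent of $(A,\theta)$, such that the following hold with probability at least $1-\eta$:

- $|y|\le R$.
- On the ball $B(y,\rho)$, $F$ is $C^1$ and $|\nabla F|\le N|F|$.
- On each ball $B(w_i,\rho)$, $g$ is $C^1$ and $\Pi$ is $N$-Lipschitz.

By Gronwall's inequality, $|\nabla F|\le Ne^{N\rho}|F(y)|$ on $B(y,\rho)$. On $B(w_i,\rho)$, differentiability of $g$ implies that nearest points are unique and that $\nabla g=2\Pi$.

Fix an $r$-perturbation with $r\le1/2$, and fix $t\in[0,1]$. Let $s_i=(b_i,d_i)$ attain $G(w_i+te_i,I+tE)$. Comparison with $p=0$ shows that $|s_i|\le C$. The matrix $M=rI-tE$ is positive semidefinite, so $s_i$ remains a maximizer after $(p-s_i)'M(p-s_i)$ is subtracted from the objective. This says that $s_i$ is a point of $S$ nearest to

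$$(\tilde z_i,\tilde x_i):=\frac{w_i+te_i+Ms_i}{1+r}.$$

This point is within $Cr$ of $w_i$, and $|\tilde x_1-\tilde x_2|\le2r|s_1-s_2|$.

Put $s^\circ=(b^\circ,d^\circ)=\Pi(\tilde z_2,\tilde x_1)$. For small $r$,

$$|s^\circ-s_2|\le2Nr|s_1-s_2|,\qquad \nabla F(\tilde z_1,\tilde z_2,\tilde x_1)=2\,(b_1,\,-b^\circ,\,d_1-d^\circ).$$

The second relation gives $|b_1|+|s_1-s^\circ|\le C|F(y)|$. When $2Nr\le1/2$, the first then gives

$$|b_1|+|s_1-s_2|\le C|F(y)|.$$

The function $t\mapsto G(w_i+te_i,I+tE)$ is a maximum of affine functions over a compact set. It is therefore Lipschitz, with derivative $2s_i'e_i-s_i'Es_i=D_i(s_i)$ almost everywhere. The bound (A.7) uses only the boundedness of the $s_i$, so it applies here. Integrating it over $t$ gives

$$|\tilde F(y)-F(y)|\le Cr|F(y)|.$$

Choose $r_0$ small enough for the preceding steps and so that $Cr_0\le1$. ∎

**Lemma A3.** *Let $(\nu,y)\mapsto h_\nu(y)$ be a real semialgebraic function, where $\nu$ ranges over a semialgebraic set and $y$ over a Euclidean space. For every $\eta>0$, there are $N$ and $\rho>0$ with the following property. For every $\nu$, and for all $y$ outside a set of standard Gaussian probability at most $\eta$, $h_\nu$ is $C^1$ and satisfies $|\nabla h_\nu|\le N|h_\nu|$ on $B(y,\rho)$.*

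Bounds of this kind are familiar from the preparation theorem of Parusiński (1994). I give a direct proof from three facts. The first two are in Bochnak, Coste and Roy (1998, Chapters 2 and 9), and the third is due to Wongkew (1993).

1. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic function on a Euclidean space is $C^1$ on an open dense set.
2. A real semialgebraic function on a half-line is eventually bounded by a polynomial.
3. Inside a fixed ball, the volume of the $\rho$-neighborhood of the zero set of a nonzero polynomial of degree at most $D$ tends to zero with $\rho$, uniformly over such polynomials.

*Proof.* Let $\mathcal U_\nu$ be the set of points near which $h_\nu$ is $C^1$ and is either nowhere zero or identically zero. This set is open and dense. For each signed coordinate vector $\iota$, define the open set

$$\mathcal B_{\nu,N,\iota}=\{y\in\mathcal U_\nu:\ h_\nu(y)\ne0,\ \partial_\iota h_\nu(y)/h_\nu(y)>N\}.$$

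Let $\mathcal T_{\nu,N}$ be the union of the complement of $\mathcal U_\nu$ and the boundaries of these open sets. It has empty interior.

By Fact 1, the family $\mathcal T_{\nu,N}$ is described by the signs of finitely many polynomials in $(\nu,N,y)$. For given $(\nu,N)$, take the product of those that are not identically zero in $y$. This product vanishes on $\mathcal T_{\nu,N}$, since otherwise all the signs would be constant near some point of that set, making it an interior point. By Fact 3, there is $\rho>0$, independent of $(\nu,N)$, such that the $2\rho$-neighborhood of $\mathcal T_{\nu,N}$ has Gaussian probability at most $\eta$.

I claim that for large $N$, no set $\mathcal B_{\nu,N,\iota}$ contains a segment $[y,y+\rho\iota]$. Otherwise, since these sets decrease in $N$, there is an $\iota$ for which such a segment exists for every $N>0$. The function

$$N\mapsto\inf\big\{h_\nu(y+\rho\iota)/h_\nu(y):\ (\nu,y)\text{ satisfies }[y,y+\rho\iota]\subset\mathcal B_{\nu,N,\iota}\big\}$$

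is then finite and semialgebraic. Integrating the logarithmic derivative shows that it is at least $e^{\rho N}$. This contradicts Fact 2.

Fix such a large $N$, and let $y$ lie outside the $2\rho$-neighborhood of $\mathcal T_{\nu,N}$. The closed ball $B(y,\rho)$ lies in $\mathcal U_\nu$. By connectedness, it is either contained in or disjoint from each $\mathcal B_{\nu,N,\iota}$, and the claim rules out containment. Every partial derivative is therefore bounded by $N|h_\nu|$ on the ball. Enlarging $N$ completes the proof. ∎

**Lemma A4.** *Let $R\ge1$, $\|Y-I\|\le1/2$, $|u|,|u^*|\le2R$ and $u_\delta=u_\delta^*$. Suppose the compact set $S\ni0$ agrees, on the ball of radius $10R$ about $0$, with*

$$\{(b,d):\ m|b-f(d)|_1+k(d)\le0\}.$$

*Assume that $k:\mathbb R^L\to\mathbb R$ is convex and takes a negative value. On $|d|\le10R$, assume that $k$ is $2$-Lipschitz, and that $f$ is $\ell$-Lipschitz and bounded by $\ell\le1$. Let $x=Y_{\delta\delta}^{-1}u_\delta$, and let $\hat d$ minimize $(x-d)'Y_{\delta\delta}(x-d)$ over $\{k\le0\}$.*

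*If $m>0$ and $mk(x)\ge112R$, then $|\hat d|\le8R$, $k(\hat d)=0$, and $u_\delta-Y_{\delta\delta}\hat d\in\mu\,\partial k(\hat d)$ for some $\mu>0$. Moreover,*

$$G(u,Y)-G(u^*,Y)\ge2f(\hat d)'(u-u^*)_\beta-400R^2\ell^2 .$$

*Proof.* Write $\psi(p)=2p'u-p'Yp$, and define $\psi^*$ in the same way from $u^*$. Any point at which either function is nonnegative has norm at most $8R$. This applies to their maximizers over $S$. It also applies to $\hat s=(0,\hat d)$, because $\hat d$ maximizes $\psi(0,\cdot)$ over $\{k\le0\}$ and $k(0)\le0$.

Since $k(x)>0$ and Slater's condition holds, we have $k(\hat d)=0$ and the stated first-order condition. As $|x|\le4R$, the Lipschitz bound on $k$ gives

$$2\mu\ge|Y_{\delta\delta}(x-\hat d)|\ge|x-\hat d|/2\ge k(x)/4 .$$

Hence $m\mu\ge14R$. Put $q=(u-Y\hat s)_\beta$ and $q^*=(u^*-Y\hat s)_\beta$. Both have norm at most $14R$.

For $p=(b,d)\in S$ with $|p|\le10R$,

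$$\begin{aligned}
\psi^*(p)-\psi^*(\hat s)&=2b'q^*+2(d-\hat d)'(u_\delta-Y_{\delta\delta}\hat d)-(p-\hat s)'Y(p-\hat s)\\
&\le2b'q^*+2\mu k(d)-|d-\hat d|^2/2\\
&\le2b'q^*-2m\mu|b-f(d)|_1-|d-\hat d|^2/2\\
&\le2f(d)'q^*-|d-\hat d|^2/2\\
&\le2f(\hat d)'q^*+2\ell^2|q^*|^2 .
\end{aligned}$$

Therefore $G(u^*,Y)\le\psi^*(\hat s)+2f(\hat d)'q^*+392R^2\ell^2$.

The point $(f(\hat d),\hat d)$ lies in $S$, so $G(u,Y)\ge\psi(\hat s)+2f(\hat d)'q-3\ell^2/2$. Finally, $\psi(\hat s)=\psi^*(\hat s)$ and $q-q^*=(u-u^*)_\beta$. Subtracting the two bounds gives the result. ∎
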